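# A Double-Logarithmic Law for Scheduling the Blocks of a Flexible ADMM Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The flexible and hybrid alternating direction methods of Robinson and Tappenden (F-ADMM and H-ADMM) sweep through the blocks of a strongly convex problem in a prescribed order. Their regularization is set by the norm of the block triangular part of $A^TA$, which can grow like the logarithm of the number of blocks. We ask how much regularization is needed when the order and the grouping of the blocks may be chosen.

We prove that blocks with at most $d$ variables can always be ordered so that this norm is at most $(\frac1{2\pi}+o(1))\|A\|^2\ln\ln d$, however many blocks there are, and that the constant is sharp. We then determine the worst-case regularization threshold of both algorithms under the best schedule. With $\ell$ groups it is asymptotic to an explicit constant times $\min\{\ln\ell,\ln\ln d\}^2$, uniformly in the number of processors. Below the threshold, there is a quadratic problem on which every fixed schedule diverges.

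## 1 Introduction

This paper concerns the problem

$$
\underset{x_1,\dots,x_n}{\text{minimize}}\quad f(x):=\sum_{i=1}^n f_i(x_i)\qquad\text{subject to}\quad Ax:=\sum_{i=1}^n A_ix_i=b, \tag{1}
$$

where $A_i\in\mathbb R^{m\times N_i}$ and each $f_i$ is strongly convex with constant $\mu>0$. Norms are Euclidean or spectral, and the constraint is scaled so that $\|A\|\le1$.

Renumbering the blocks leaves (1) unchanged, but it changes any Gauss–Seidel method for solving it. We record this freedom by a *schedule*, which is a map $\sigma$ from $\{1,\dots,n\}$ to the positive integers. Block $i$ is updated before block $j$ if $\sigma(i)<\sigma(j)$. Blocks with equal values form a *group* and are updated in parallel. When $n=\ell p$, a *$p$-schedule* takes each of the values $1,\dots,\ell$ exactly $p$ times, so that it keeps $p$ processors busy. A $1$-schedule is an ordering.

Each schedule gives a splitting

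$$
A^TA=U_\sigma+D_\sigma+U_\sigma^T, \tag{2}
$$

where $U_\sigma$ keeps the blocks $A_i^TA_j$ with $\sigma(i)<\sigma(j)$, and $D_\sigma$ keeps those with $\sigma(i)=\sigma(j)$. We ask how small a good schedule can make $\|U_\sigma\|$, and how much regularization the resulting algorithm needs.

### 1.1 Relevant Previous Work

#### The Flexible and Hybrid ADMM (F-ADMM and H-ADMM)

The direct extension of ADMM to three blocks can diverge [1]. Robinson and Tappenden [12] add a term $\frac12\|x_i-x_i^{(k)}\|_{P_i}^2$ to each subproblem. Their F-ADMM follows a $1$-schedule and their H-ADMM follows a $p$-schedule. In their notation, $U_\sigma$ is $A_D^TA_\triangle$ or its grouped analogue.

Their experiments use $P_i=\tau I-\rho A_i^TA_i$, where $\rho$ is the penalty parameter. For this choice their theory gives convergence when

$$
\tau>\rho+\frac{\rho^2}{2\mu}\|U_\sigma\|^2. \tag{3}
$$

They take the schedule as given, and start their parameter tuning from the approximation $\|U_\sigma\|\approx\|A\|^2$.

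Other approaches to multi-block ADMM use fully parallel updates [2], mix the two latest iterates [15], or draw a new random order at every iteration [14]. We keep the algorithms of [12] unchanged and choose one schedule in advance.

#### Triangular Truncation and Reordering

For a prescribed ordering, the worst case of $\|U_\sigma\|$ has order $\ln n$ [6, 8]. The work closest to ours is that of Oswald and Zhou [10]. Following a suggestion of Kashin, they show that *scalar* blocks can be ordered so that $\|U_\sigma\|\le C\|A\|^2$, with $C=32.42$ when $A^TA$ has unit diagonal. They recursively apply the paving theorem that follows from the solution of the Kadison–Singer problem [7].

Paving is expensive for blocks of size $d$. Take $d+1$ blocks and couple each pair through its own pair of coordinates. Any two blocks then carry the full norm of the off-diagonal part, so $d+1$ classes are needed to reduce that norm at all. The multi-paving theorem of [11] needs only polynomially many classes, and combining it with the argument of [10] and a dyadic decomposition leads to a bound of order $\ln d$. We know of no better earlier bound that is independent of the dimensions of $A$.

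We retain the idea of partitioning and concatenating from [10], but we pave a different matrix. It is a positive semidefinite majorant of the skew part of $U_\sigma$, shifted so that its diagonal blocks are exponentially small. We construct it using Stahl's theorem [13] and pave it using the higher-rank Kadison–Singer theorem in Kathuria's preprint [5].

### 1.2 Our Main Contributions

Let $d$ bound the block sizes, let $\ell$ be the number of groups, and put

$$
\Lambda:=\min\{\ln\ell,\ \ln\ln d\}.
$$

1. We show that every $A$ has an ordering with $\|U_\sigma\|\le\frac1{2\pi}\ln\ln d+O(\ln\ln\ln d)$, *independently of $n$ and $m$* (Theorem 11). The bound is explicit, and is less than $11$ when $d=1$.

2. We show that the worst case of $\min_\sigma\|U_\sigma\|$, with the minimum over $p$-schedules, equals $\frac{\Lambda}{2\pi}+O(\ln\Lambda)$, uniformly in $p$ (Theorem 15).

3. We show that this growth is a property of the algorithms and not only of the sufficient condition (3). With dual relaxation parameter $\gamma$, the worst-case threshold for $\tau$ under the best schedule is asymptotic to
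$$
\tau_*:=\frac{\Gamma\Lambda^2}{4\pi^2},\qquad\text{where}\quad\Gamma:=\frac{\gamma\rho^2\nu}{(\mu+\nu)^2},\quad\nu:=\min\{\mu,\rho\} \tag{4}
$$
(Theorem 16).

### 1.3 Paper Outline

Section 2 states the algorithm and gives a convergence condition for a fixed schedule. Section 3 constructs good schedules. Section 4 constructs problems that have no better schedule, and completes the proofs of the main results.

## 2 A Scheduled ADMM

We fix $\mu>0$, $\rho>0$ and $\gamma\in(0,2)$, and make two assumptions.

**Assumption 1.** The matrix $A$ satisfies $\|A\|\le1$ and has $n=\ell p$ blocks, each with at most $d$ columns.

**Assumption 2.** Each $f_i$ is closed, proper and $\mu$-strongly convex. There is a KKT point $u^*=(x^*,y^*)$, that is, $A^Ty^*\in\partial f(x^*)$ and $Ax^*=b$.

For an unscaled matrix, the results about $\tau$ hold with $\rho\|A\|^2$ in place of $\rho$.

### 2.1 The Algorithm

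With $P_i=\tau I-\rho A_i^TA_i$, the methods of [12] take the following form. We take $\tau\ge\rho$, which ensures that $P_i\succeq0$.

> **Algorithm 1.** F-ADMM ($p=1$) and H-ADMM ($p>1$) with a $p$-schedule $\sigma$.
>
> Choose $x^{(0)}$ and $y^{(0)}$. For $k=0,1,\dots$:
>
> 1. For $s=1,\dots,\ell$ in turn, set
> $$v_s\leftarrow\sum_{\sigma(j)<s}A_jx_j^{(k+1)}+\sum_{\sigma(j)\ge s}A_jx_j^{(k)}-b-y^{(k)}/\rho,$$
> and, for all $i$ with $\sigma(i)=s$ in parallel, set
> $$x_i^{(k+1)}\leftarrow\arg\min_{x_i}\Big\{f_i(x_i)+\rho\langle v_s,A_ix_i\rangle+\frac\tau2\|x_i-x_i^{(k)}\|^2\Big\}.$$
> 2. Set $y^{(k+1)}\leftarrow y^{(k)}-\gamma\rho(Ax^{(k+1)}-b)$.

The subproblems have unique solutions, and Step 1 is equivalent to

$$
A^Ty^{(k)}-\rho A^T(Ax^{(k)}-b)-(\tau I+\rho U_\sigma^T)(x^{(k+1)}-x^{(k)})\in\partial f(x^{(k+1)}). \tag{5}
$$

### 2.2 Convergence

Condition (3) would give the correct order of growth in (4), but we need a refinement to obtain the constant. The first estimate in the following proof is from [12]. We combine it with the descent of the augmented Lagrangian along a sweep, a familiar tool in the analysis of ADMM (see, e.g., [4]). Define

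$$
\chi:=\frac{\mu+\nu}{2\nu}\ge1,\qquad\beta:=\frac\chi\gamma-\frac12>0.
$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose that*

$$
\tau>\rho+\max\{\gamma\rho\beta^2,\ \Gamma\|U_\sigma\|^2\}.
$$

*Then the iterates $u^{(k)}=(x^{(k)},y^{(k)})$ of Algorithm 1 converge to a KKT point.*

*Proof.* Put $G_x:=\tau I-\rho D_\sigma\succeq(\tau-\rho)I$ and $G:=\operatorname{diag}(G_x,\frac1{\gamma\rho}I)$. Fix a KKT point $u^*$ and an index $k\ge1$, and write

$$
e=x^{(k+1)}-x^*,\qquad r=Ae,\qquad\Delta=x^{(k+1)}-x^{(k)}.
$$

By (2), the inclusion (5) reads

$$
A^T(y^{(k)}-\rho r)+\rho U_\sigma\Delta-G_x\Delta\in\partial f(x^{(k+1)}). \tag{6}
$$

Strong monotonicity of $\partial f$ gives

$$
\mu\|e\|^2\le\langle r,y^{(k)}-y^*\rangle-\rho\|r\|^2+\rho\langle e,U_\sigma\Delta\rangle-\langle e,G_x\Delta\rangle.
$$

Expanding squares and using $y^{(k+1)}=y^{(k)}-\gamma\rho r$, we obtain

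$$
\tfrac12\|u^{(k)}-u^*\|_G^2-\tfrac12\|u^{(k+1)}-u^*\|_G^2\ge\mu\|e\|^2+(1-\tfrac\gamma2)\rho\|r\|^2+\tfrac12\|\Delta\|_{G_x}^2-\rho\langle e,U_\sigma\Delta\rangle. \tag{7}
$$

Let $\mathcal L(x,y):=f(x)-\langle y,Ax-b\rangle+\frac\rho2\|Ax-b\|^2$. By (6) and convexity, the primal sweep decreases $\mathcal L$ by at least

$$
\|\Delta\|_{G_x}^2-\rho\langle\Delta,U_\sigma\Delta\rangle+\tfrac\rho2\|A\Delta\|^2=\|\Delta\|_{G_x}^2+\tfrac\rho2\langle\Delta,D_\sigma\Delta\rangle\ge\|\Delta\|_{G_x}^2.
$$

The dual update increases $\mathcal L$ by $\gamma\rho\|r\|^2$. Now set

$$
\Phi_k:=\tfrac12\|u^{(k)}-u^*\|_G^2+\beta\big(\mathcal L(u^{(k)})-f(x^*)\big).
$$

Adding $\beta$ times the Lagrangian estimate to (7) makes the coefficient of $\|r\|^2$ equal to $(1-\chi)\rho\le0$. Since $\|r\|\le\|e\|$ and $\mu+(1-\chi)\rho=(\mu+\nu)/2$, we get

$$
\Phi_k-\Phi_{k+1}\ge\frac{\mu+\nu}2\|e\|^2+\frac\chi\gamma(\tau-\rho)\|\Delta\|^2-\rho\|U_\sigma\|\|e\|\|\Delta\|.
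$$

The right side is a positive definite form in $(\|e\|,\|\Delta\|)$, because $\tau-\rho>\Gamma\|U_\sigma\|^2$.

We also have $\mathcal L(x,y)-f(x^*)\ge-\|y-y^*\|\|x-x^*\|$. Since $\tau-\rho>\gamma\rho\beta^2$, it follows that $\Phi_k\ge c\|u^{(k)}-u^*\|^2$ for some $c>0$. Therefore $\Phi_k$ converges, the iterates are bounded, and $x^{(k)}\to x^*$. By (6) and closedness of $\partial f$, every cluster point is a KKT point.

If $u'$ and $u''$ are cluster points, subtracting the corresponding sequences $\Phi_k$ shows that $\|u^{(k)}-u'\|_G^2-\|u^{(k)}-u''\|_G^2$ converges. Its limit equals both $\|u'-u''\|_G^2$ and $-\|u'-u''\|_G^2$. Hence $u'=u''$. ∎

## 3 Choosing the Schedule

### 3.1 Notation and Preliminaries

Write $\mathrm i=\sqrt{-1}$, and define the Hermitian matrices

$$
X:=A^TA-\tfrac12I,\qquad Y_\sigma:=\mathrm i(U_\sigma^T-U_\sigma).
$$

Then $\|X\|\le\frac12$. The complex conjugate of $Y_\sigma$ is $-Y_\sigma$, so its spectrum is symmetric about zero. Moreover, $2U_\sigma=(A^TA-D_\sigma)+\mathrm iY_\sigma$, and both $A^TA$ and $D_\sigma$ lie between $0$ and $I$. Thus

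$$
\|Y_\sigma\|=\lambda_{\max}(Y_\sigma),\qquad\|U_\sigma\|\le\tfrac12(\|Y_\sigma\|+1). \tag{8}
$$

For a set $S$ of block indices, $Z_S$ denotes the corresponding principal submatrix of $Z$. The coordinate projection onto block $i$ is $E_i$. For $Z\succeq0$ we have

$$
\|Z_S\|=\Big\|\sum_{i\in S}Z^{1/2}E_iZ^{1/2}\Big\|. \tag{9}
$$

We use the following two results from the literature.

**Theorem 4** (Stahl [13]; see also [3]). *For Hermitian matrices $H$ and $F$ of the same size, there is a finite nonnegative measure $\xi$ on $[\lambda_{\min}(F),\lambda_{\max}(F)]$ such that $\operatorname{tr}e^{H+zF}=\int e^{zs}\,d\xi(s)$.*

Both sides are entire functions, so this identity holds for all complex $z$.

**Theorem 5** (Kathuria [5, Theorem 1.1]). *Let $H_i$ be finitely many Hermitian positive semidefinite matrices with $\sum_iH_i=I$, $\|H_i\|\le\varepsilon$ and $\operatorname{rank}H_i\le r$. Then there are signs $s_i\in\{-1,1\}$ with $\|\sum_is_iH_i\|\le10^4\sqrt{\varepsilon\ln(2r)}$.*

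The next two lemmas follow by standard halving arguments.

**Lemma 6.** *In the setting of Theorem 5, let $R$ be a power of two with $R\varepsilon\ln(2r)\le10^{-10}$. Then the indices can be partitioned into $R$ sets $S$, each satisfying*

$$
\frac1{2R}I\preceq\sum_{i\in S}H_i\preceq\frac2RI.
$$

*Proof.* For $0\le s<\log_2R$, put $\delta_s:=10^4\sqrt{2^{s+1}\varepsilon\ln(2r)}$. Then $\sum_s\delta_s\le0.1/(1-2^{-1/2})<\frac12$, so all partial products of the numbers $1\pm\delta_s$ lie in $[\frac12,2]$.

Suppose that after $s$ rounds the sum $\Sigma$ over each current set satisfies

$$
\prod_{j<s}(1-\delta_j)\,I\preceq2^s\Sigma\preceq\prod_{j<s}(1+\delta_j)\,I.
$$

Within such a set, the matrices $\Sigma^{-1/2}H_i\Sigma^{-1/2}$ sum to $I$ and have norm at most $2^{s+1}\varepsilon$. Theorem 5 splits the set into two parts whose sums lie between $\frac12(1-\delta_s)\Sigma$ and $\frac12(1+\delta_s)\Sigma$. This completes the induction. ∎

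**Lemma 7.** *If a schedule $\sigma$ has at most $2^q$ groups, then $\|Y_\sigma\|\le q/2$.*

*Proof.* Number the groups in order, using $q$ binary digits. Write $Y_\sigma$ as a sum of $q$ matrices, where the $s$th keeps the blocks $(i,j)$ whose group numbers first differ in digit $s$. Each summand is a direct sum of matrices $\left(\begin{smallmatrix}0&F\\F^*&0\end{smallmatrix}\right)$, where $\mathrm iF$ is a submatrix of $X$. Its norm is therefore at most $\frac12$. ∎

### 3.2 A Majorant with Small Diagonal Blocks

Our starting point is a trace inequality. It is modeled on the classical proof that the conjugate of a bounded function is exponentially integrable [16, Chapter VII], with triangularity playing the role of analyticity. Call a matrix *$\sigma$-diagonal* if its $(i,j)$ block vanishes whenever $\sigma(i)\ne\sigma(j)$.

**Lemma 8.** *Let $0<\alpha<\pi$, and let $V$ be Hermitian and $\sigma$-diagonal. Then*

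$$
\cos(\alpha/2)\operatorname{tr}e^{\alpha(Y_\sigma+V)}\le\operatorname{tr}e^{\alpha V}.
$$

*Proof.* By (2),

$$
Y_\sigma+V+\mathrm iX=2\mathrm iU_\sigma^T+V+\mathrm i(D_\sigma-\tfrac12I).
$$

This matrix is block triangular with respect to the groups, so

$$
\operatorname{tr}e^{\alpha(Y_\sigma+V)+\mathrm i\alpha X}=\operatorname{tr}e^{\alpha V+\mathrm i\alpha(D_\sigma-I/2)}.
$$

By Theorem 4, the left side equals $\int e^{\mathrm i\alpha s}d\xi(s)$, where $\xi\ge0$ is supported in $[-\frac12,\frac12]$ and has mass $\operatorname{tr}e^{\alpha(Y_\sigma+V)}$. Its real part is at least $\cos(\alpha/2)$ times this mass. By Theorem 4 again, the right side has modulus at most $\operatorname{tr}e^{\alpha V}$. ∎

With $V=0$, this lemma gives only a bound that depends on the dimension. Letting $V$ vary allows us to remove that dependence by duality.

**Lemma 9.** *For every schedule $\sigma$ and every $\theta\ge1$, there is a Hermitian matrix $Z$ such that*

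$$
Z\succeq0,\qquad Y_\sigma\preceq\theta I+Z,\qquad\|Z_S\|\le3\theta e^{-\pi\theta}\ \text{ for every group }S. \tag{10}
$$

*Proof.* Put $T:=Y_\sigma-\theta I$ and $\mathcal Z:=\{Z:Z\succeq0,\ Z\succeq T\}$. Let $\mathcal W$ be the compact convex set of $\sigma$-diagonal positive semidefinite matrices of trace one. The minimax theorem gives

$$
\inf_{Z\in\mathcal Z}\max_{S\text{ a group}}\|Z_S\|=\inf_{Z\in\mathcal Z}\max_{W\in\mathcal W}\operatorname{tr}(WZ)=\max_{W\in\mathcal W}\inf_{Z\in\mathcal Z}\operatorname{tr}(WZ). \tag{11}
$$

Let $W\succ0$ be $\sigma$-diagonal, and take

$$
Z:=W^{-1/2}(W^{1/2}TW^{1/2})_+W^{-1/2}\in\mathcal Z,
$$

where $(\cdot)_+$ is the positive part. Write $n_+(H)$ for the number of positive eigenvalues of $H$, so that $n_+(H)\le\operatorname{tr}e^{\alpha H}$. Sylvester's law of inertia and Lemma 8, with $V=-\theta I-sW^{-1}$, give

$$
\begin{aligned}
\operatorname{tr}(WZ)&=\int_0^\infty n_+(W^{1/2}TW^{1/2}-sI)\,ds=\int_0^\infty n_+(T-sW^{-1})\,ds\\
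&\le\frac{e^{-\alpha\theta}}{\cos(\alpha/2)}\int_0^\infty\operatorname{tr}e^{-\alpha sW^{-1}}\,ds=\frac{e^{-\alpha\theta}}{\alpha\cos(\alpha/2)}\operatorname{tr}W.
\end{aligned}
$$

For singular $W\in\mathcal W$, apply this to $W+\delta I$, use $\operatorname{tr}(WZ)\le\operatorname{tr}((W+\delta I)Z)$, and let $\delta\downarrow0$.

Choose $\alpha=\pi-1/\theta>2$. Then $\cos(\alpha/2)=\sin\frac1{2\theta}\ge\frac{0.95}{2\theta}$. The value in (11) is therefore strictly less than $3\theta e^{-\pi\theta}$, so a matrix satisfying (10) exists. ∎

### 3.3 The Rescheduling Algorithm

We now fix parameters that depend only on $d$:

$$
\begin{gathered}
\lambda:=28+\ln\ln(4d),\qquad\theta:=\frac{\lambda+\ln\lambda}\pi,\qquad q:=\lceil\log_2\theta\rceil+3,\\
R:=4^q,\qquad p_0:=10^{10}R\ln(4d).
\end{gathered}
$$

They satisfy

$$
10\le\theta\le\lambda/2,\qquad8\theta\le2^q\le16\theta,\qquad\theta e^{-\pi\theta}\ln(4d)\le e^{-28}. \tag{12}
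$$

The following procedure deals the blocks into $R$ classes, keeps the old order within each class, and concatenates the classes.

> **Algorithm 2.** One rescheduling pass for a $p$-schedule $\sigma$.
>
> 1. Find $Z$ satisfying the semidefinite constraints (10).
> 2. Set $t\leftarrow\|Y_\sigma\|+\theta$, $M\leftarrow2^qt$ and $\hat Z\leftarrow MZ(MI+Z)^{-1}$.
> 3. Set $H_i\leftarrow M^{-1}\hat Z^{1/2}E_i\hat Z^{1/2}$. If $p\ge p_0$, replace $H_i$ by $H_i\oplus p^{-1}e_{\sigma(i)}e_{\sigma(i)}^T$, where $e_1,\dots,e_\ell$ is the standard basis of $\mathbb R^\ell$.
> 4. Append positive semidefinite rank-one matrices of sufficiently small norm so that the family sums to $I$. Partition it by Lemma 6 and discard the appended indices. Call the resulting classes $S_1,\dots,S_R$.
> 5. Return $\sigma'(i):=(c(i)-1)\ell+\sigma(i)$, where $i\in S_{c(i)}$.

**Lemma 10.** *Algorithm 2 is well defined, and*

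$$
\|Y_{\sigma'}\|\le\theta+q+\frac12+\frac{\|Y_\sigma\|}{2\theta}. \tag{13}
$$

*If $p\ge p_0$, every group of $\sigma'$ has between $p/(2R)$ and $p$ members.*

*Proof.* Let $T=Y_\sigma-\theta I$, so that $\|T\|\le t\le M/2$. The function

$$
\varphi(s):=\frac{Ms}{M+s}=M-\frac{M^2}{M+s}=s-\frac{s^2}{M+s}
$$

is operator monotone on $(-M,\infty)$, and $\varphi(s)\ge s-2^{1-q}t$ for $|s|\le t$. Since $\hat Z=\varphi(Z)$ and $Z\succeq T$, we obtain

$$
0\preceq\hat Z\preceq Z,\qquad\hat Z\preceq MI,\qquad Y_\sigma\preceq(\theta+2^{1-q}t)I+\hat Z. \tag{14}
$$

Hence $\sum_iH_i\preceq I$, and each $H_i$ has rank at most $d+1$. By (9), (10) and (14), the first component of $H_i$ has norm at most $3\theta e^{-\pi\theta}/M$. Since $R/M=2^q/t\le16$, (12) gives

$$
R\cdot\frac{3\theta e^{-\pi\theta}}M\cdot\ln(2d+2)\le48e^{-28}<10^{-10}.
$$

The second component, when present, has norm $1/p\le1/p_0$ and also meets the hypothesis of Lemma 6. Step 4 can therefore be carried out.

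The upper bound in Lemma 6 and (9) give $\|\hat Z_{S_j}\|\le2M/R=2^{1-q}t$. By (14),

$$
\lambda_{\max}\big((Y_\sigma)_{S_j}\big)\le\theta+2^{2-q}t\le\theta+\frac t{2\theta}.
$$

Regarding the class labels $c$ as a schedule, we have

$$
Y_{\sigma'}=Y_c+\bigoplus_{j=1}^R(Y_\sigma)_{S_j}.
$$

Lemma 7 gives $\|Y_c\|\le q$, and (13) follows from (8).

If $p\ge p_0$, the second components already sum to $I_\ell$, so the appended matrices vanish on those coordinates. The lower bound in Lemma 6 then says that every class contains at least $p/(2R)$ members of every group of $\sigma$. These intersections are the groups of $\sigma'$. ∎

We can now bound the norm under the best ordering.

**Theorem 11.** *Let $\|A\|\le1$, and let every block have at most $d$ columns. Then there is an ordering $\sigma$ with*

$$
\|U_\sigma\|\le\frac\lambda{2\pi}+\ln\lambda+3,\qquad\lambda=28+\ln\ln(4d).
$$

*Such an ordering is reached from any initial one within $1+\log_2\log_2(2n)$ passes of Algorithm 2.*

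*Proof.* When $p=1$, the output $\sigma'$ is injective, so it is again an ordering after its values are renumbered. Put $c_*:=\theta+q+2$. By (12) we have $c_*\le2\theta$, and (13) gives

$$
\|Y_{\sigma'}\|-c_*\le\frac{\|Y_\sigma\|-c_*}{2\theta}-\frac12.
$$

Initially $\|Y_\sigma\|\le\frac12\log_2(2n)$, by Lemma 7. We therefore reach $\|Y_\sigma\|\le c_*$ within the stated number of passes. Since $q\le\log_2\lambda+3$, (8) yields

$$
\|U_\sigma\|\le\frac{\theta+q+3}2\le\frac\lambda{2\pi}+\Big(\frac1{2\pi}+\frac1{2\ln2}\Big)\ln\lambda+3.
$$

The coefficient of $\ln\lambda$ is less than one. ∎

### 3.4 Schedules for H-ADMM

Applying Theorem 11 to fixed groups gives a bound in terms of $\ln\ln(pd)$. Choosing the groups as well removes the dependence on $p$.

**Theorem 12.** *Under Assumption 1, there is a $p$-schedule with $\|U_\sigma\|\le\frac\Lambda{2\pi}+O(\ln\Lambda)$ as $\Lambda\to\infty$. The implied constant is absolute.*

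*Proof.* First suppose that $\Lambda=\ln\ell$. Take any $p$-schedule and apply Lemma 9 at the level $\theta':=(\Lambda+\ln\Lambda)/\pi$. By (9), $\|Z\|$ is at most the sum of $\|Z_S\|$ over the $\ell$ groups, so $\|Z\|\le3\ell\theta'e^{-\pi\theta'}\le3$. Thus $\|Y_\sigma\|\le\theta'+3$, and (8) proves the claim.

Now suppose that $\Lambda=\ln\ln d$, with $d$ large enough that $p_0\le d$. If $p<p_0$, form the groups arbitrarily and apply Theorem 11 to them, as blocks with at most $d^2$ columns.

If $p\ge p_0$, let $\sigma$ minimize $\|Y_\sigma\|$ among $p$-schedules, and let $\sigma'$ be the output of Algorithm 2. List the blocks in nondecreasing order of $\sigma'$ and cut the list into consecutive groups of size $p$. This gives a $p$-schedule $\sigma''$. Let $\sigma^\sharp$ be the common refinement of $\sigma'$ and $\sigma''$.

By Lemma 10, each group of $\sigma'$ contains at most two groups of $\sigma^\sharp$. Each group of $\sigma''$ contains at most $2R+2\le2^{2q+2}$ groups of $\sigma^\sharp$. Applying Lemma 7 within each group gives

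$$
\|Y_{\sigma^\sharp}-Y_{\sigma'}\|\le\tfrac12,\qquad\|Y_{\sigma^\sharp}-Y_{\sigma''}\|\le q+1.
$$

Minimality of $\sigma$ and (13) now imply

$$
\|Y_\sigma\|\le\|Y_{\sigma''}\|\le\theta+2q+2+\frac{\|Y_\sigma\|}{2\theta}.
$$

Hence $\|Y_\sigma\|\le\theta+O(\ln\theta)=\Lambda/\pi+O(\ln\Lambda)$, and (8) completes the proof. ∎

## 4 Problems with No Better Schedule

We first construct a small problem that is bad in one ordering. We then combine copies of it so that every schedule visits some copy in that ordering.

### 4.1 A Circulant Problem

Let $K\ge3$, $\omega:=e^{2\pi\mathrm i/K}$ and $J:=\{j\in\mathbb Z:1\le j<K/2\}$. For $a\in[0,1]$, let $C_a$ be the $K\times K$ circulant matrix with entries

$$
(C_a)_{is}=c_{s-i},\qquad c_r:=\frac1K\Big(a+\sum_{j\in J}\omega^{-jr}\Big).
$$

This is a variant of the usual Hilbert-transform example for triangular truncation. It is Hermitian, with eigenvalues in $\{0,a,1\}$.

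Put $\hat A:=C_a^{1/2}$. Identifying $\mathbb C$ with $\mathbb R^2$ makes $\hat A$ a real matrix of norm one with $K$ blocks of two columns each. Real transposition corresponds to taking the complex adjoint, so we continue in complex notation.

Let $L_a$ be the strictly lower triangular part of $C_a$, and define

$$
\kappa_K:=\frac1{2K}\sum_{j\in J}\cot\frac{\pi j}K=\frac{\ln K}{2\pi}+O(1).
$$

For the all-ones vector $\mathbf 1$,

$$
\frac{\mathbf 1^TL_0\mathbf 1}K=\frac1{K^2}\sum_{j\in J}\sum_{r=0}^{K-1}r\omega^{-jr}=\frac1K\sum_{j\in J}\frac1{\omega^{-j}-1}=-\frac{|J|}{2K}+\mathrm i\kappa_K. \tag{15}
$$

In particular, $\|L_0\|\ge\kappa_K$.

**Lemma 13.** *Fix $\epsilon\in(0,1)$. For all sufficiently large $K$ and every $\tau\in[\rho,(1-\epsilon)\Gamma\kappa_K^2]$, there are $a\in(0,1)$ and $h>\mu$ such that Algorithm 1, applied in the natural ordering to*

$$
\text{minimize}\quad\tfrac h2\|x\|^2\qquad\text{subject to}\quad\hat Ax=0,
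$$

*has an unbounded sequence of iterates.*

*Proof.* We look for iterates of the form

$$
x^{(k)}=z^kv,\qquad y^{(k)}=-\frac{\gamma\rho z}{z-1}\,z^k\hat Av,
$$

with $z\ne1$ and $v\neq0$. They satisfy the dual update. They satisfy (5) if

$$
\Big(\frac{hz}{z-1}+\tau\Big)v+\rho(wC_a+L_a)v=0,\qquad w:=\frac1{z-1}+\frac{\gamma z}{(z-1)^2}. \tag{16}
$$

Let $\zeta$ be the principal $K$th root of $1+1/w$, and take $v_s=\zeta^s$. The matrix $C_a+w^{-1}L_a$ is obtained from $C_a$ by multiplying the entries below the diagonal by $\zeta^K$. Hence $v$ is one of its eigenvectors, with eigenvalue $\sum_{r=0}^{K-1}c_r\zeta^r$. Summing the geometric series turns (16) into the scalar equation

$$
\frac{hz}{z-1}+\tau+\rho aQ+\rho F=0, \tag{17}
$$

where

$$
Q:=\frac1{K(\zeta-1)},\qquad F:=\frac1K\sum_{j\in J}\frac1{\zeta\omega^{-j}-1}.
$$

For fixed $z$, this is a pair of real linear equations in $(a,h)$.

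Set $t:=\rho\kappa_K/(\mu+\nu)$, and define $z$ by $z/(z-1)=\frac12-\mathrm it$. Then

$$
|z|=1,\qquad w=-\tfrac12-\mathrm it-\gamma(t^2+\tfrac14),\qquad\gamma\nu t^2=\Gamma\kappa_K^2.
$$

As $K\to\infty$, we have $t\to\infty$ and $\zeta-1=O(K^{-1}t^{-2})$. Therefore

$$
Q=\frac1{\log(1+1/w)}+O(K^{-1})=-\gamma t^2-\mathrm it+O(1).
$$

Since $|\omega^{-j}-1|\ge4j/K$ for $j\in J$, replacing $\zeta$ by $1$ changes the $j$th term of $F$ by $O(t^{-2}j^{-2})$. By (15),

$$
F=-\tfrac14+\mathrm i\kappa_K+o(1).
$$

Divide the real part of (17) by $\gamma t^2$ and the imaginary part by $t$. This gives

$$
(1+o(1))\rho a-\frac h{2\gamma t^2}=\frac{\tau+\rho\operatorname{Re}F}{\gamma t^2},\qquad(1+o(1))\rho a+h=\mu+\nu+o(1), \tag{18}
$$

where the $o(1)$ terms do not depend on $\tau$, $a$ or $h$.

For large $K$, the first right side lies in $(0,(1-\epsilon)\nu]$. The coefficient matrix of $(\rho a,h)$ tends to $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. Thus (18) has a unique solution, and it satisfies

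$$
\rho a\le(1-\epsilon)\nu+o(1)<\rho,\qquad h\ge\mu+\epsilon\nu-o(1)>\mu.
$$

The first equation then shows that $a>0$.

Finally, the solution of (17) depends continuously on $z$. The strict inequalities $0<a<1$ and $h>\mu$ persist when $z$ is moved slightly outside the unit circle, and the resulting iterates are unbounded. ∎

### 4.2 Covering All Schedules

The next lemma uses a random hypergraph, in the spirit of the ordering constructions of Nešetřil and Rödl [9].

**Lemma 14.** *Let $n=\ell p$ and $3\le K\le\ell$. There is a family $\mathcal F$ of $K$-tuples of distinct indices from $\{1,\dots,n\}$ such that each index occurs in at most $4K^3(4K)^K$ tuples, and every $p$-schedule is strictly increasing along at least one tuple.*

*Proof.* Draw $nK(4K)^K$ tuples independently and uniformly from $\{1,\dots,n\}^K$. Fix disjoint sets $T_1,\dots,T_K$, each of size at least $n/(4K)$. The probability that no tuple lies in $T_1\times\dots\times T_K$ is at most $e^{-nK}$. There are at most $(K+1)^n<e^{nK}$ such systems of sets, so some outcome meets all of these products.

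For this outcome, call an index *heavy* if it occurs in more than $4K^3(4K)^K$ tuples. Counting occurrences shows that fewer than $n/(4K)$ indices are heavy. Obtain $\mathcal F$ by deleting every tuple that has a heavy or a repeated index.

Given a $p$-schedule, take $K$ successive runs of $\lfloor\ell/K\rfloor$ groups. Each run contains at least $n/(2K)$ indices, of which at least $n/(4K)$ are not heavy. Let $T_s$ consist of the indices in run $s$ that are not heavy. Some drawn tuple lies in $T_1\times\dots\times T_K$. It was not deleted, and the schedule is strictly increasing along it. ∎

For large $\Lambda$, choose $K:=\lfloor e^\Lambda/(2\Lambda)\rfloor$. Then $3\le K\le\ell$ and

$$
(K+3)\ln(4K)\le2K\Lambda\le\ln d,\qquad\kappa_K=\frac\Lambda{2\pi}+O(\ln\Lambda). \tag{19}
$$

Let $A^{[a]}$ be the direct sum of one copy of $\hat A$ for each tuple in $\mathcal F$. In the copy belonging to $(i_1,\dots,i_K)$, assign the $s$th pair of columns to block $i_s$. Give a single zero column to any block that receives no columns.

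Then $\|A^{[a]}\|=1$. By (19), each block has at most $8K^3(4K)^K\le(4K)^{K+3}\le d$ columns, so $A^{[a]}$ satisfies Assumption 1.

### 4.3 The Main Results

**Theorem 15.** *As $\Lambda=\min\{\ln\ell,\ln\ln d\}\to\infty$, uniformly in $p$,*

$$
\sup_A\ \min_\sigma\|U_\sigma\|=\frac\Lambda{2\pi}+O(\ln\Lambda),
$$

*where $A$ ranges over the matrices satisfying Assumption 1 and $\sigma$ ranges over the $p$-schedules.*

*Proof.* The upper bound is Theorem 12. For $A=A^{[0]}$ and any $p$-schedule, Lemma 14 shows that $U_\sigma^T$ contains the real form of $L_0$ as a submatrix. Hence $\|U_\sigma\|\ge\kappa_K$, and (19) gives the lower bound. ∎

**Theorem 16.** *Let $\tau_*$ be given by (4), and fix $\epsilon\in(0,1)$. There is a number $\Lambda_0=\Lambda_0(\epsilon,\mu,\rho,\gamma)$ such that the following hold whenever $\Lambda\ge\Lambda_0$, for every $p$.*

*(i) Every $A$ satisfying Assumption 1 has a $p$-schedule under which Algorithm 1 converges to a KKT point for all $\tau\ge(1+\epsilon)\tau_*$, all $f$ and $b$ satisfying Assumption 2, and all starting points.*

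*(ii) For every $\tau\in[\rho,(1-\epsilon)\tau_*]$, there is a quadratic problem satisfying Assumptions 1 and 2 on which, for every $p$-schedule, the iterates of Algorithm 1 are unbounded from almost every starting point.*

*Proof.* Part (i) follows from Theorems 3 and 12.

For (ii), (19) gives $\tau\le(1-\epsilon/2)\Gamma\kappa_K^2$ when $\Lambda$ is large. Take $a$ and $h$ from Lemma 13, and set $A=A^{[a]}$, $b=0$ and $f(x)=\frac h2\|x\|^2$. The origin is a KKT point.

By (5), the iteration is linear and decouples over the copies of $\hat A$. By Lemma 14, any $p$-schedule updates some copy sequentially in its natural ordering. That copy has an unbounded sequence of iterates, by Lemma 13. The starting points with bounded iterates therefore form a proper linear subspace, which has measure zero. ∎

**Remark 17.** The schedule in part (i) does not depend on the objective, the right-hand side, or the algorithm parameters. Part (ii) shows that allowing such dependence would not lower the threshold.

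**Remark 18.** A random shuffle cannot replace Algorithm 2. Take the direct sum of many copies of $C_0^{1/2}$ on disjoint sets of blocks, so that $d=2$. As the number of copies grows, a uniformly random ordering lists some copy in its natural order with probability tending to one. In that event $\|U_\sigma\|\ge\kappa_K$, which is arbitrarily large for large $K$.

## 5 Conclusion

Under the best schedule, the regularization needed by F-ADMM and H-ADMM is bounded independently of the number of blocks and processors. It must grow with the block size, but only as $(\ln\ln d)^2$. For example, if $\mu\le\rho\|A\|^2$ and $\ell\ge\ln d$, the worst-case threshold is

$$
(1+o(1))\,\frac{\gamma\rho^2\|A\|^4}{16\pi^2\mu}\,(\ln\ln d)^2.
$$

Thus, after rescheduling, the approximation $\|U_\sigma\|\approx\|A\|^2$ of [12] is a valid upper estimate up to a double logarithm, and that factor cannot be removed.

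These are asymptotic worst-case results for fixed schedules. Algorithm 2 solves a semidefinite program in each pass, and we do not propose it as a practical preprocessing step. It remains open whether equally good schedules can be found at a cost comparable to a few sweeps.
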